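# Universal Variance Reduction with a Gradient-Only Adaptive Step Size: Optimal Complexity for Non-convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by ordinal embedding, Ma et al. gave an $O(1/T)$ stationarity bound for SVRG with a stabilized Barzilai–Borwein step size. Their step size is computed from gradients alone, but their theorem restricts the parameters in terms of the smoothness constant $L$. We give a gradient-only method that needs no such restriction. Without knowing $L$, the initial gap $\Delta$ or the accuracy $\varepsilon$, it finds an $\varepsilon$-stationary point of an average of $n$ functions with $O(n+\sqrt n\,L\Delta/\varepsilon^2)$ component gradients in expectation, plus an additive polylogarithmic number of passes over the data. The same method adapts to $\nu$-Hölder gradients with unknown $\nu\in(0,1]$. For $\nu\ne1/2$ its leading term is $n^{\max\{0,1-1/(2\nu)\}}\Delta L^{1/\nu}\varepsilon^{-1-1/\nu}$. We prove that this is optimal, even for randomized algorithms that know all parameters and see function values, and even when every component has a Hölder gradient. The proof uses a new zero-chain whose Hölder constant does not grow with its length. At $\nu=1/2$ we show that a logarithmic factor is necessary, but we do not determine its power.

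## 1 Introduction

In ordinal embedding, objects are placed in a Euclidean space so as to respect observed comparisons between their distances [2, 3]. Each comparison contributes one loss term, which leads to a non-convex average $f$ of a large number $n$ of functions. Its smoothness is rarely known, so the step size has to be found during the run.

Ma et al. [1] combine SVRG [4] with a stabilized form of the Barzilai–Borwein step size [5, 6], and call the result SVRG-SBB. Their main theorem [1, Theorem 2] assumes that every component is $L$-smooth. It bounds $\mathbb E\|\nabla f\|^2$ by $O(1/T)$ after $T$ iterations, provided the batch size, epoch length and stabilizing constant satisfy an inequality involving $L$.

When $L$ is known, the smooth problem is settled. SPIDER [8] and PAGE [9] use $O(n+\sqrt nL\Delta/\varepsilon^2)$ component gradients, and Peng, Tang and Jia [10] proved a matching lower bound for individually smooth components. Adaptive gradient-only methods reach the same powers of $n$ and $\varepsilon$, but lose the factor $L\Delta$:

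| Method | Information needed | Leading term for $L$-smooth sums |
|---|---|---|
| SVRG [7] | $L$ | $n^{2/3}L\Delta\,\varepsilon^{-2}$ |
| SPIDER, PAGE [8, 9] | $L$ | $\sqrt n\,L\Delta\,\varepsilon^{-2}$ |
| AdaSpider [11] | none | $\tilde O(\sqrt n\,(\Delta+L^2)^2\varepsilon^{-2})$ |
| Jiang et al. [12], $0<a<1/3$ | none | $\sqrt n\,(\Delta^{1/(1-a)}+L^{1/a})\varepsilon^{-2}$ |
| This paper | none | $\sqrt n\,L\Delta\,\varepsilon^{-2}$ |

The parameter-free PAGE of Marumo and Takeda [13] recovers the optimal dependence on $L$ and $\Delta$ when it is tuned with them. Lan, Li and Xu [14] estimate local Lipschitz constants from samples in stochastic problems. Adaptation to a Hölder exponent goes back to Nesterov's universal methods [15], and has been combined with variance reduction for convex problems [16]. For non-convex functions with $\nu$-Hölder gradient, $O(\Delta L^{1/\nu}\varepsilon^{-1-1/\nu})$ full gradients are known to suffice [17].

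Our contributions are the following.

- We introduce a step-size rule based on a cumulative cosine test at random points of the optimization path. To our knowledge, it gives the first gradient-only method with leading term $\sqrt nL\Delta/\varepsilon^2$ when both $L$ and $\Delta$ are unknown. Only mean-square smoothness is needed.
- We show that the same method, unchanged, adapts to every Hölder exponent (Theorem 1).
- We prove lower bounds for all randomized algorithms under individual Hölder smoothness (Theorem 2). They match the leading term for every $\nu\ne1/2$. The case $\nu=1$ is due to [10]; the contribution here is $\nu<1$.

**Organization.** Section 2 states the problem, Section 3 develops the algorithm, and Section 4 analyzes it. Section 5 gives the lower bounds and Section 6 concludes. The proofs are in the appendices.

## 2 Ordinal Embedding as a Finite Sum

We write $\|\cdot\|$ for the Euclidean and operator norms, $a_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. Logarithms are in base 2. The letters $C,c$ denote positive constants that depend only on their subscripts.

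Given $n$ comparisons $(i,j,l,k)$ and a loss $\ell$, ordinal embedding minimizes the average of the terms $\ell(\|X_i-X_j\|^2-\|X_l-X_k\|^2)$ over the embedded points. As in [1], we analyze the general problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f(x^0)-\inf f\le\Delta,\tag{1}$$

where the $f_i$ are continuously differentiable, $x^0$ is the initial point and $\Delta>0$. A point is *$\varepsilon$-stationary* if $\|\nabla f\|\le\varepsilon$ there. We assume that, for some $L>0$ and $\nu\in(0,1]$,

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^{2\nu}\qquad\text{for all }x,y.\tag{2}$$

The lower bounds hold under the stronger condition

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|^{\nu}\qquad\text{for all }i,x,y.\tag{3}$$

The assumption of [1] is (3) with $\nu=1$. Exponents below one arise from losses such as $\ell(a)=(1+a)_+^{1+\nu}$, which lie between the hinge and the squared hinge. As in [1], the assumption is global, whereas the usual embedding losses satisfy it only on bounded sets.

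Our bounds are expressed through

$$\mathcal T=\frac{\Delta L^{1/\nu}}{\varepsilon^{1+1/\nu}},\qquad 
\Lambda_\nu(n)=\begin{cases}1,&\nu<1/2,\\ \log^2(2n),&\nu=1/2,\\ n^{1-1/(2\nu)},&\nu>1/2.\end{cases}$$

## 3 Development of the Algorithm

### 3.1 The Problem with Secant Step Sizes

SVRG-SBB has batch size $b$, epoch length $m$ and a stabilizing constant $\epsilon_0>0$. It multiplies its gradient estimate by $b\eta$, where

$$\eta=\frac1m\cdot\frac{\|\delta x\|^2}{|\langle\delta x,\delta g\rangle|+\epsilon_0\|\delta x\|^2},$$

and $\delta x,\delta g$ are the changes in the point and in the full gradient over the last epoch. Some restriction involving $L$ cannot be avoided for this rule.

**Example 1.** Fix any $b,m,\epsilon_0$ and let $h=b/(m\epsilon_0)$. Let every component equal the bounded smooth function $-\frac h{2\pi}\sin\frac{2\pi x}h$. Start at $0$ with $\eta=1/(m\epsilon_0)$. Every step moves right by $h$, the derivative is $-1$ at every iterate, and $\eta$ never changes.

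Gradients at the iterates can therefore suggest progress when there is none. A gradient at a *random point between iterates* gives an unbiased estimate of the decrease, a fact used in nonsmooth optimization [18, 19]. This does not remove the whole difficulty. A step that is far too long may cross rare, steep ascents, which take many samples to detect. Running every step size on a grid to completion avoids this, but multiplies the cost by the size of the grid.

We will show that a *moderately* excessive step is detected quickly, while a small step is unlikely ever to be rejected. A cheap scan then brackets the correct step, and repeated halving finds it.

### 3.2 Nested Variance Reduction with a Cosine Test

Let $K=\max\{1,\lceil\log n\rceil\}$ and $m=2^K$, so that $n\le m\le2n$. For $0\le k<K$ put

$$\pi_k=\frac1{(k+1)^2}+\frac1{(K-k)^2}+\frac1K,\qquad b_k=\lceil2^k\pi_k\rceil .$$

**Algorithm 1: Trial$(R)$.** Set $r=R/m$ and $\tilde x^0=x^0$. For epochs $s=1,2,\dots$:

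1. Set $x_0=\tilde x^{s-1}$ and $g_0=\nabla f(x_0)$.
2. For $t=0,\dots,m-1$:
   - If $t\ge1$, let $2^k$ be the largest power of two dividing $t$, and let $t'=t-2^k$. Draw a batch $I_t$ of $b_k$ independent uniform indices and set
   $$g_t=g_{t'}+\frac1{b_k}\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t'})\big).$$
   - Set $x_{t+1}=x_t-rd_t$, where $d_t=g_t/\|g_t\|$, or $d_t=0$ if $g_t=0$.
3. Set $\tilde x^s=x_m$. Draw $\tau\in\{0,\dots,m-1\}$ and $\xi\in[0,1]$ uniformly and independently. At the *probe* $z_s=x_\tau-\xi rd_\tau$, compute
$$G_s=\|\nabla f(z_s)\|,\qquad X_s=\langle\nabla f(z_s),d_\tau\rangle .$$
4. If $\sum_{l\le s}X_l<\frac12\sum_{l\le s}G_l$, raise an *alarm* and end the trial.

**Algorithm 2: the adaptive method.** The inputs are $x^0$ and an arbitrary $R_0>0$. For stages $J=1,2,4,8,\dots$:

1. *Scan.* For $j=-J,\dots,J$ in increasing order, run Trial$(2^jR_0)$ for at most $J^2$ epochs. Stop at the first index $j_1$ whose trial raises an alarm. If there is none, go to the next stage.
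2. *Halve.* For $j=j_1-1,j_1-2,\dots$, run Trial$(2^jR_0)$ until it raises an alarm. End the stage once this step has used $J^3$ epochs in total.

Every trial uses fresh randomness. At any time, the output is the probe with the smallest gradient norm so far.

The estimator in Algorithm 1 is a dyadic version of nested variance reduction [20], with normalized steps as in [8]. Binary-tree estimators also appear in private optimization [21, 22], and the three regimes of $\Lambda_\nu$ parallel those of multilevel Monte Carlo [23]. Reducing a step size after an inner-product test goes back to Pflug [24], and Carmon and Hinder [25] search for a step size using certificates in convex problems. What is new is the test in step 4, its analysis, and the search built on it.

## 4 Convergence Analysis

### 4.1 Behavior of a Single Trial

For the analysis, let a trial continue forever, ignoring alarms. Let $\mathcal F_s$ be its history through epoch $s$. Define

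$$\Sigma=\sum_{k=0}^{K-1}\frac{4^{k\nu}}{b_k},\qquad a(R)=2L(R/m)^\nu(1+\sqrt\Sigma),\qquad Y_s=G_s-X_s\ge0 .$$

**Lemma 1.** *An epoch uses at most $15n$ component gradients, and $(1+\sqrt\Sigma)^{1/\nu}\le C_\nu\Lambda_\nu(n)$. Under (2),*

$$R\,\mathbb E[X_s\mid\mathcal F_{s-1}]=\mathbb E[f(\tilde x^{s-1})-f(\tilde x^s)\mid\mathcal F_{s-1}],\qquad \mathbb E[Y_s^2\mid\mathcal F_{s-1}]\le a(R)^2 .$$

The next lemma is the key step. It holds for every $R$, including values at which the epochs increase $f$.

**Lemma 2.** *Assume (1) and (2), and fix $\varepsilon>0$. Let $S$ be the first epoch at which Trial$(R)$ raises an alarm or has $G_s\le\varepsilon$. Then*

$$\mathbb ES\le2+\frac{4\Delta}{R\varepsilon}+\frac{4a(R)^2}{\varepsilon^2},\qquad \mathbb P(G_S>\varepsilon)\le\frac{64a(R)^2}{\varepsilon^2}.$$

Both lemmas are proved in Appendix A.

### 4.2 Complexity of the Adaptive Method

Suppose a well-tuned trial needs about $M$ epochs. By Lemma 2, a trial whose step is $\rho\ge1$ times larger reaches an alarm or a stationary probe within $O(M/\rho+\rho^2)$ epochs on average. For $\rho=M^{1/3}$ this is $O(M^{2/3})$. One can therefore scan $M^{1/3}$ step sizes for the price of one tuned run.

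**Theorem 1.** *Assume (1) and (2). For $\varepsilon>0$, let $Q_\varepsilon$ be the number of component gradients that Algorithm 2 uses until its output is $\varepsilon$-stationary. For every $R_0>0$,*

$$\mathbb EQ_\varepsilon\le C_\nu\left(n+\Lambda_\nu(n)\,\frac{\Delta L^{1/\nu}}{\varepsilon^{1+1/\nu}}+n\left|\log\frac{R_0\varepsilon}{\Delta}\right|^3\right).$$

The proof is in Appendix B. The algorithm does not use $\nu,L,\Delta$ or $\varepsilon$, so the bound holds for every accuracy and every pair $(\nu,L)$ satisfying (2). In the setting of [1] it reads as follows.

**Corollary 1.** *If every $f_i$ is $L$-smooth, or more generally if (2) holds with $\nu=1$, then*

$$\mathbb EQ_\varepsilon\le C\left(n+\frac{\sqrt n\,L\Delta}{\varepsilon^2}+n\left|\log\frac{R_0\varepsilon}\Delta\right|^3\right)$$

*for an absolute constant $C$.*

For a fixed $R_0$, the last term is $O(n\log^3(1/\varepsilon))$ as $\varepsilon\to0$ and is of lower order. If a target $\varepsilon$ is given, one may take $R_0=\Delta_0/\varepsilon$ for any guess $\Delta_0$. The last term then becomes $n|\log(\Delta_0/\Delta)|^3$. In neither case does a poor guess multiply the leading term.

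## 5 Lower Bounds

We now allow any randomized algorithm that adaptively chooses pairs $(i,x)$ and receives $(f_i(x),\nabla f_i(x))$. It may know all parameters and may output a point that it never queried. Let $\Lambda^-_\nu=\Lambda_\nu$ for $\nu\neq1/2$, and let $\Lambda^-_{1/2}(n)=\sqrt{\log(2n)}$.

**Theorem 2.** *Let $\nu\in(0,1]$, $n\ge1$, and $L,\Delta,\varepsilon>0$ with $\mathcal T\ge2\cdot4^{1/\nu}$. There is a finite dimension $d$ with the following property. For every randomized algorithm making at most*

$$c_\nu\big(n+\Lambda^-_\nu(n)\,\mathcal T\big)$$

*queries, there is an instance on $\mathbb R^d$, satisfying (1) with $x^0=0$ and (3), on which the output is not $\varepsilon$-stationary with probability at least $3/8$.*

The usual zero-chain of length $T$ [26] has gradients of norm up to order $\sqrt T$, and its global Hölder constant for $\nu<1$ grows with $T$. Related lower bounds for Lipschitz nonsmooth classes were obtained in [27, 28]. In Appendix C we construct a differentiable chain whose Hölder constant is independent of $T$. It has a clock variable, and a link of age $A$ acts at length scale $A^{1/(1+\alpha)}$, where $\alpha$ is the Hölder exponent of the chain.

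In Appendix D we spread each hidden direction over many components. This is the dense weak hiding idea of [10], with orthonormal frames in place of their sign tables.

Theorem 1 with $R_0=\Delta/\varepsilon$, Markov's inequality and Theorem 2 give the minimax complexity.

**Corollary 2.** *Let $\mathcal T\ge2\cdot4^{1/\nu}$. Under either (2) or (3), the dimension-free complexity of finding an $\varepsilon$-stationary point with probability $2/3$ is*

$$\Theta_\nu\big(n+n^{\max\{0,\,1-1/(2\nu)\}}\mathcal T\big)\qquad\text{for }\nu\ne1/2 .$$

*For $\nu=1/2$ it lies between $\Omega(n+\mathcal T\sqrt{\log(2n)})$ and $O(n+\mathcal T\log^2(2n))$.*

## 6 Conclusions

A single method that sees only gradients, and is told nothing about the problem, attains the optimal leading term for smooth non-convex finite sums. It does the same for every Hölder exponent other than $1/2$.

The power of the logarithm at $\nu=1/2$ remains open, and we do not claim that the additive cubic logarithm in Theorem 1 is optimal. Our constants deteriorate as $\nu$ approaches $0$ or $1/2$. The algorithm restarts often and has not been tested numerically.

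## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Exactly $m/2^{k+1}$ of the times $1\le t<m$ use batch size $b_k$. Since $\sum_k\pi_k<4.3$, the batches cost at most

$$\sum_k m2^{-k}b_k\le m\sum_k(\pi_k+2^{-k})\le6.3\,m\le13n$$

gradients. The two full gradients cost $2n$.

Next, $\Sigma\le\sum_k2^{k(2\nu-1)}/\pi_k$. Keeping one of the three terms of $\pi_k$ in each case gives

$$\Sigma\le\begin{cases}\sum_{k\ge0}(k+1)^22^{-k(1-2\nu)},&\nu<1/2,\\ K^2,&\nu=1/2,\\ m^{2\nu-1}\sum_{l\ge1}l^22^{-l(2\nu-1)},&\nu>1/2.\end{cases}$$

Hence $(1+\sqrt\Sigma)^{1/\nu}\le C_\nu\Lambda_\nu(n)$.

The identity for $X_s$ follows by summing

$$f(x_t)-f(x_{t+1})=r\int_0^1\langle\nabla f(x_t-\xi rd_t),d_t\rangle\,d\xi$$

over $t$ and using $R=mr$.

For the last claim, condition on $\mathcal F_{s-1}$ and put $e_t=g_t-\nabla f(x_t)$. Both $x_t$ and $e_{t'}$ are determined before $I_t$ is drawn, and $\|x_t-x_{t'}\|\le2^kr$. Given the history before this draw, $e_t-e_{t'}$ has mean zero. By (2), its second moment is at most $L^2(2^kr)^{2\nu}/b_k$. Thus

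$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t'}\|^2+L^2r^{2\nu}4^{k\nu}/b_k .$$

The map $t\mapsto t'$ removes the lowest nonzero binary digit, so repeated application uses each $k$ at most once. Since $e_0=0$, we get $\mathbb E\|e_t\|^2\le L^2r^{2\nu}\Sigma$.

Let $Z=\|\nabla f(z_s)-g_\tau\|$. By (2) and Jensen's inequality, $Z\le Lr^\nu+\|e_\tau\|$. Also $X_s\ge\|g_\tau\|-Z\ge G_s-2Z$, so $Y_s\le2Z$. Minkowski's inequality completes the proof. ∎

**Proof of Lemma 2.** Write $a=a(R)$. Fix an integer $k\ge1$ and let $S'=\min\{S,k\}$. All variables in the first $k$ epochs are bounded, and $\{S'\ge s\}\in\mathcal F_{s-1}$. Lemma 1 therefore gives

$$\mathbb E\sum_{s\le S'}X_s=\frac{\mathbb E[f(x^0)-f(\tilde x^{S'})]}R\le\frac\Delta R,\qquad \mathbb EY_{S'}\le\Big(\mathbb E\sum_{s\le S'}Y_s^2\Big)^{1/2}\le a\sqrt{\mathbb ES'} .$$

Before epoch $S'$ there is no alarm and every $G_s$ exceeds $\varepsilon$. Hence $\sum_{s<S'}X_s\ge(S'-1)\varepsilon/2$. Since $X_{S'}\ge-Y_{S'}$,

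$$\mathbb ES'\le1+\frac{2\Delta}{R\varepsilon}+\frac{2a}\varepsilon\sqrt{\mathbb ES'}\le1+\frac{2\Delta}{R\varepsilon}+\frac{2a^2}{\varepsilon^2}+\frac12\mathbb ES' .$$

Rearranging and letting $k\to\infty$ proves the first bound. In particular, $S$ is finite almost surely.

The second bound is trivial if $a>\varepsilon/4$, so assume $a\le\varepsilon/4$. If $G_S>\varepsilon$, then epoch $S$ raises an alarm, and

$$\sum_{s\le S}Y_s>\frac12\sum_{s\le S}G_s>\frac{S\varepsilon}2 .$$

Since $\mathbb E[Y_s\mid\mathcal F_{s-1}]\le\varepsilon/4$, the martingale $\mathcal M_s=\sum_{l\le s}(Y_l-\mathbb E[Y_l\mid\mathcal F_{l-1}])$ then satisfies $\mathcal M_S>S\varepsilon/4$. We have $\mathbb E\mathcal M_s^2\le sa^2$. The Doob–Kolmogorov inequality on the ranges $2^i\le s<2^{i+1}$ gives

$$\mathbb P(G_S>\varepsilon)\le\sum_{i\ge0}\frac{2^{i+1}a^2}{(2^i\varepsilon/4)^2}=\frac{64a^2}{\varepsilon^2}.\qquad∎$$

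## Appendix B. Proof of Theorem 1

Define $R_*$ by $a(R_*)=\varepsilon$, and put

$$M=1+\frac\Delta{R_*\varepsilon},\qquad\bar R=\frac\Delta{M\varepsilon}\le R_*,\qquad\rho_j=\frac{2^jR_0}{\bar R}.$$

By Lemma 1 and $m\ge n$,

$$nM\le n+C_\nu\Lambda_\nu(n)\mathcal T.\tag{4}$$

By Lemma 2, a trial with index $j$ satisfies

$$\mathbb ES\le2+4M/\rho_j+4\rho_j^{2\nu},\qquad\mathbb P(G_S>\varepsilon)\le64\rho_j^{2\nu}.\tag{5}$$

Choose $c_0\in(0,1)$, depending only on $\nu$, such that $128c_0^{2\nu}/(1-4^{-\nu})\le1/48$. Define integers $j_-<j_+$ by

$$c_0/2<\rho_{j_-}\le c_0,\qquad M^{1/3}\le\rho_{j_+}<2M^{1/3}.$$

Consider a stage $J$. For each $j\in\mathbb Z$, draw in advance one infinite scan trial and one infinite halving trial. The stage executes initial segments of some of these. There are three bad events, whose probabilities we bound using (5).

1. Some trial with $j\le j_-$ has $G_S>\varepsilon$. By a union bound, this has probability at most $1/48$.
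2. The scan trial with index $j_+$ has $S>J^2$. By Markov's inequality, this has probability at most $22M^{2/3}/J^2$.
3. The times $S$ of the halving trials with $j_-\le j\le j_+$ sum to more than $J^3$. There are $O_\nu(1+\log M)$ such trials, and the other two terms in (5) form geometric series. The expected sum is thus at most $C_\nu M$, and the probability is at most $C_\nu M/J^3$.

Let $J_0\ge1$ be the least power of two with $J_0\ge|j_+|$ and $J_0^3\ge C'_\nu M$. For large enough $C'_\nu$, the three probabilities sum to at most $1/16$ whenever $J\ge J_0$.

Suppose that $J\ge J_0$, that no bad event occurs, and that the stage produces no $\varepsilon$-stationary probe. Since event 2 does not occur, the scan stops at some $j_1\le j_+$. Since event 1 does not occur, $j_1>j_-$. Since event 3 does not occur, the halving step runs each of the trials $j_1-1,\dots,j_-$ up to its time $S$. The last of these has $G_S\le\varepsilon$, again because event 1 does not occur. This is a contradiction.

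Each stage $J\ge J_0$ therefore succeeds with probability at least $15/16$, independently of the others. A stage uses at most $(2J+1)J^2+J^3\le4J^3$ epochs. The expected number of epochs until success is at most

$$\sum_{J\le J_0}4J^3+\sum_{l\ge1}16^{-l}\cdot4\cdot8^lJ_0^3\le CJ_0^3\le C_\nu(M+|j_+|^3),$$

where the first sum is over powers of two. Finally, $|j_+|\le|\log(R_0\varepsilon/\Delta)|+\log M+1$ and $\log^3M\le CM$. Multiplying by $15n$ and using (4) proves the theorem. ∎

## Appendix C. A Zero-Chain with Hölder Gradient

The notation of Appendices C and D is independent of that used for the algorithm. Hessian bounds are understood almost everywhere. They are applied only to functions with locally Lipschitz gradients, for which they imply Lipschitz bounds on the gradient over half-spaces and over the whole space.

### C.1 One block

For a unit vector $u\in\mathbb R^D$ and $x\in\mathbb R^D$, define

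$$s=\sqrt{1+\|x\|^2},\qquad\Psi=x/s,\qquad q=\langle u,\Psi\rangle,\qquad\theta(q)=1-16(q-\tfrac14)_+^2,$$

$$y=s\,(q-\tfrac14)_+,\qquad w=(s\,\theta(q)-2)_+ .$$

Let $v=u-\Psi$ if $q<1/2$, and $v=u$ otherwise. Write $\partial$ for the directional derivative along $v$.

**Lemma 3.**

(a) *For any $u'\in\mathbb R^D$, the value, gradient and Hessian of $\langle u',\Psi\rangle$ are bounded by $C\|u'\|$. The Hessians of $y^2$ and $w^2$ are bounded by $C$. Also $\|\nabla y^2\|\le Cy$ and $\|\nabla w^2\|\le Cw$.*

(b) *$\partial q\ge1/(4s^3)$, $\ \partial y^2\ge3y/4$, and $\partial w^2\le-w/2$.*

(c) *If $w\le1$, then $\partial q+\partial y^2\ge1/864$.*

*Proof.* (a) We have $\nabla s=\Psi$, $\|\nabla^2s\|\le1/s$, $\nabla q=(u-q\Psi)/s$ and $\|\nabla^2q\|\le C/s^2$. This gives the first claim. The functions $h_1=s(q-1/4)$ and $h_2=s\theta(q)-2$ are at most $s$. Their gradients are bounded by $C$ and their Hessians by $C/s$. The remaining claims follow from $y=(h_1)_+$ and $w=(h_2)_+$.

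(b) Note that $q^2\le\|\Psi\|^2=1-s^{-2}$. If $q\ge1/2$, then $s\,\partial q=1-q^2\ge s^{-2}$ and $\partial h_1=1-q/4\ge3/4$. If $q<1/2$, then

$$s\,\partial q=1-q^2-qs^{-2},\qquad\partial s=q-\|\Psi\|^2,\qquad\partial h_1\ge1-\tfrac54q\ge\tfrac38 .$$

The first expression is at least $1/4$ for $0\le q<1/2$, and at least $s^{-2}$ for $q<0$. This proves the first two inequalities.

If $w>0$, then $\theta>0$, $q<1/2$ and $s>2$, so $\partial s\le-1/4$. Moreover $\theta'\le0$, with $\theta'=0$ for $q\le1/4$. Therefore

$$\partial h_2=\theta\,\partial s+\theta'\,s\,\partial q\le-(\theta+|\theta'|)/4\le-1/4 .$$

(c) Here $s\theta\le3$. If $\theta\ge1/2$, then $s\le6$ and $\partial q\ge1/864$. Otherwise $y>1/6$ and $\partial y^2\ge1/8$. ∎

### C.2 The chain

Fix $\alpha\in(0,1)$ and let $\beta=1/(1+\alpha)\in(1/2,1)$. Let $U=(u_1,\dots,u_T)$ consist of unit vectors in $\mathbb R^D$, and let $U'=(u'_1,\dots,u'_T)$ consist of arbitrary vectors in $\mathbb R^D$. The variable is $\zeta=(t,x_1,\dots,x_T)\in\mathbb R\times(\mathbb R^D)^T$. A subscript $k$ on a quantity from C.1 refers to the pair $(u_k,x_k)$.

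For integers $k\ge1$ put

$$S_k=\sum_{j=k}^Ty_j^2,\qquad A_k=t-k+4,\qquad 
\Gamma_k=\begin{cases}1,&k=1,\\1-(1-S_{k-1})_+^2,&2\le k\le T,\\0,&k>T.\end{cases}$$

Define $\chi$ by $\chi(0)=0$ and $\chi'(a)=8\,(\min\{a,1,3-a\})_+$. Then $\chi=0$ on $(-\infty,0]$, $\chi=16$ on $[3,\infty)$, $\chi'=8$ on $[1,2]$, and $(\chi')^2\le16\chi$. Write $\chi_k=\chi(t-k)$ and $\chi'_k=\chi'(t-k)$.

For $t>k$ set

$$\sigma_k=\big(1-S_kA_k^{-2\beta}\big)_+,\qquad E_k=1-\Gamma_k\big(1+\langle u'_k,\Psi_k\rangle\big)A_k^{-2\beta},\qquad H_k=\chi_k\sigma_k^2E_k,$$

where $S_k=0$ and $E_k=1$ if $k>T$. For $t\le k$ set $H_k=0$. Finally, let

$$F_{U,U'}=-t+\sum_{k\ge1}H_k+B,\qquad B=\Big(1+\sum_{j=1}^Tw_j^2\Big)^{1/2}-1 .$$

The sum is locally finite, and $F_{U,U'}$ is affine in $U'$. Write $F_U=F_{U,U}$.

**Lemma 4.** *The following hold with constants independent of $T$ and $D$.*

(a) *$F_U(0)-\inf F_U\le5T$.*

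(b) *If $\kappa\ge1$ and $\|u_k'\|\le\kappa$ for all $k$, then, with $h=\|\zeta-\zeta'\|$,*
$$\|\nabla F_{U,U'}(\zeta)-\nabla F_{U,U'}(\zeta')\|\le C_\alpha\kappa\min\{h,h^\alpha\}.$$

(c) *Let $p\in[T]$. On the open set where $q_k<1/4$ for all $k\ge p$, the function $F_{U,U'}$ agrees with a differentiable function determined by $u_1,\dots,u_{p-1}$ and $u'_1,\dots,u'_p$.*

(d) *If $q_T\le1/4$, then $\|\nabla F_U(\zeta)\|\ge c_\alpha$.*

*Proof.* (a) When $U'=U$ and $t>k$, we have $A_k^{2\beta}>4$, and hence $E_k\in[1/2,1]$. So every $H_k$ is nonnegative. Also $H_k=16$ for $T<k\le t-3$. Thus $F_U\ge-t+(t-T-4)_+\ge-T-4$, while $F_U(0)=0$.

(b) Lemma 3(a) gives $\|\nabla S_k\|\le C\sqrt{S_k}$ and $\|\nabla^2S_k\|\le C$, since the Hessian is block diagonal. The same bounds hold for $\sum_jw_j^2$. Hence $\Gamma_k$ and $B$ have bounded gradients and Hessians. In particular, $B$ satisfies the claimed inequality.

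On $\{t>k\}$, the three factors of $H_k$ behave as follows.

- The factor $\chi_k$ is bounded. Its first two derivatives are bounded and vanish for $A_k>7$.
- The factor $\sigma_k^2$ lies in $[0,1]$ and vanishes unless $S_k<A_k^{2\beta}$. Since $\beta<1$, its gradient in $\zeta$ is at most $CA_k^{-\beta}$ and its Hessian is at most $CA_k^{-2\beta}$.
- The factor $E_k$ is bounded by $C\kappa$. Its gradient and Hessian are at most $C\kappa A_k^{-2\beta}$.

Consequently

$$\|\nabla H_k\|\le C\kappa A_k^{-\beta},\qquad\|\nabla^2H_k\|\le C\kappa A_k^{-2\beta}.\tag{6}$$

At any point, the numbers $A_k$ with $t>k$ exceed 4 and are spaced by 1. Since $2\beta>1$, the Hessian bounds sum to at most $C_\alpha\kappa$. This settles the case $h\le1$.

For $h>1$, put $\bar A=h^{1/\beta}\ge h$, and let $t_-$ be the smaller of the two clock values. By the Hessian bound in (6), the links with $t_--k\ge\bar A$ contribute at most

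$$C_\alpha\kappa h\bar A^{1-2\beta}=C_\alpha\kappa h^\alpha .$$

Every other link has $A_k\le\bar A+h+4\le6\bar A$ at both points. By the gradient bound in (6), these links contribute at most $C_\alpha\kappa\bar A^{1-\beta}=C_\alpha\kappa h^\alpha$.

(c) On this set, $y_k=0$ and $w_k=(s_k-2)_+$ for $k\ge p$. Hence $\Gamma_k=0$ for $k>p$. Making these substitutions in the definition gives the required function.

(d) Let $\partial_j$ be the derivative along $v_j$ in block $j$. Put $\delta_j=-\partial_jF_U$ and $\gamma=(\sum_j\delta_j^2)^{1/2}$. Since $\|v_j\|\le2$, we have $\gamma\le2\|\nabla F_U\|$. It suffices to show that $|\partial_tF_U|\ge1/2$ whenever $\gamma$ is below a constant depending only on $\alpha$.

*Step 1: the block derivatives do not cancel.* By Lemma 3(b), the quantities $S_k$, $\Gamma_k$ and $q_k$ have nonnegative $\partial_j$-derivatives. Therefore $\partial_jH_k\le0$ for every $k$, and also $\partial_jB\le0$. In particular,

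$$\delta_j\ge-\partial_jB\ge\frac{w_j}{4(1+\sum_iw_i^2)^{1/2}} .$$

Assuming $\gamma\le1/8$, this forces $w_j\le1$ for all $j$.

For $t>k$ define

$$W_k=2\chi_k\sigma_kE_kA_k^{-2\beta},\qquad V_k=\chi_k\sigma_k^2\Gamma_kA_k^{-2\beta}\le W_k,$$

and set both to zero for $t\le k$. Lemma 3(b,c) gives, for $j\in[T]$,

$$\delta_j\ge\frac34\,y_j\sum_{k\le j}W_k,\qquad\delta_j\ge W_j\,\partial_jy_j^2+V_j\,\partial_jq_j\ge\frac{V_j}{864}.\tag{7}$$

The clock derivative is

$$\partial_tF_U=-1+\sum_{k<t}\chi'_k\sigma_k^2E_k+2\beta\sum_{k<t,\;k\le T}\frac{W_kS_k+V_k(1+q_k)}{A_k}.\tag{8}$$

Every summand is nonnegative.

*Step 2: the last sum in (8) is at most $C_\alpha\gamma$.* By (7) and Cauchy–Schwarz, the terms containing $V_k$ sum to at most $C\gamma$. For the others, let

$$\mathcal I_l=\{k\le T:\ W_k>0,\ 2^l\le A_k<2^{l+1}\},\qquad l\ge2 .$$

If this set is nonempty, let $k_0$ be its least element. Then $\sigma_{k_0}>0$, so $\sqrt{S_{k_0}}\le2^{(l+1)\beta}$. By (7),

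$$\sum_{k\in\mathcal I_l}W_kS_k=\sum_{j\ge k_0}y_j^2\sum_{k\in\mathcal I_l,\,k\le j}W_k\le\frac43\sum_{j\ge k_0}y_j\delta_j\le\frac43\,\gamma\,2^{(l+1)\beta}.$$

Divide by $2^l$ and sum over $l$. The series converges because $\beta<1$.

*Step 3: the first sum in (8) is either large or small.* Let $k_*=\lfloor t\rfloor-1$, so that $t-k_*\in[1,2)$. Only the indices $k_*-1,k_*,k_*+1$ can have $\chi_k'\ne0$.

Suppose that $k_*\ge1$ and $S_{k_*}<1$. Then $\chi'_{k_*}=8$, $\sigma_{k_*}\ge3/4$ and $E_{k_*}\ge1/2$. So (8) gives $\partial_tF_U\ge5/4$.

Otherwise $k_*\le0$ or $S_{k_*}\ge1$. In the latter case $k_*\le T-1$, because $q_T\le1/4$ implies $S_T=0$. In both cases, every $k$ with $1\le k\le k_*+1$ satisfies $k\le T$ and $\Gamma_k=1$. If also $\chi'_k\neq0$, then $A_k<7$, and (7) gives $\chi_k\sigma_k^2\le C\gamma$. It follows that

$$\chi_k'\sigma_k^2E_k\le4\sqrt{\chi_k}\,\sigma_k\le C\sqrt\gamma .$$

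Thus $\partial_tF_U\le-1+C\sqrt\gamma+C_\alpha\gamma$, which is at most $-1/2$ for small $\gamma$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Hiding the directions

Fix integers $N,T\ge1$. Independently for each $k\in[T]$, draw a uniformly random orthonormal frame $e_{k,1},\dots,e_{k,N}$ in $\mathbb R^D$. Put

$$u_k=\frac1{\sqrt N}\sum_{i=1}^Ne_{k,i},\qquad U^i=(\sqrt N\,e_{k,i})_{k\in[T]},\qquad\varphi_i=F_{U,U^i}.$$

Each $u_k$ is a unit vector, and $\frac1N\sum_i\varphi_i=F_U$. Lemma 4(b) applies to each $\varphi_i$ with $\kappa=\sqrt N$.

**Lemma 5.** *Let $\eta\in(0,1)$ and $D\ge N+400NT^2/\eta$. If a randomized algorithm makes fewer than $NT/25$ value-and-gradient queries to $\varphi_1,\dots,\varphi_N$, then its output satisfies $\|\nabla F_U\|\ge c_\alpha$ with probability at least $1-\eta$.*

*Proof.* Let $r=\lceil N/25\rceil$. Count the output as one more query, so that there are at most $rT$ queries. Assign query $l$ to round $p(l)=\lceil l/r\rceil\le T$.

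Consider an auxiliary run that answers query $l$ using the function from Lemma 4(c) with $p=p(l)$. If the query is to component $i$, the answer depends only on the frames $k<p(l)$ and on $e_{p(l),i}$.

Before query $l$, expose the algorithm's randomness, all frames $k<p(l)$, and the vectors of frame $p(l)$ used earlier in the current round. These data determine the query. Fix $k\ge p(l)$. Fewer than $N/25$ vectors of frame $k$ have been exposed. Each exposed index was chosen from previously exposed data. The remaining vectors therefore form, conditionally, a uniform frame in the orthogonal complement of the exposed ones.

Split $u_k=u^\parallel+u^\perp$ into its exposed and unexposed parts. Then $\|u^\parallel\|<1/5$. The vector $u^\perp$ has norm at most 1, and its conditional law is rotation invariant in a subspace of dimension at least $D-N$. Since $\|\Psi_k\|\le1$, Chebyshev's inequality gives

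$$\mathbb P(q_k\ge1/4\text{ at query }l)\le\mathbb P(\langle u^\perp,\Psi_k\rangle\ge1/20)\le\frac{400}{D-N}.$$

There are at most $NT^2$ pairs $(l,k)$. With probability at least $1-\eta$, none of these events occurs. By Lemma 4(c) and induction on $l$, the true and auxiliary runs then coincide. The output has $q_T<1/4$, and Lemma 4(d) applies. ∎

### D.2 Scaling

Take $\alpha=\min\{\nu,1/4\}$, and fix the constants $C_\alpha,c_\alpha$ of Lemma 4. Let $n'$ be the largest power of two not exceeding $n$. Define

$$\mathcal N=\begin{cases}\{1\},&\nu<1/2,\\ \{1,2,4,\dots,n'\},&\nu=1/2,\\ \{n'\},&\nu>1/2,\end{cases}\qquad J=|\mathcal N|,$$

$$\lambda=\frac{2\varepsilon}{c_\alpha\sqrt J},\qquad\ell=\Big(\frac{5C_\alpha\lambda}L\Big)^{1/\nu},\qquad\ell_N=\ell N^{1/(2\nu)},\qquad P=\frac{\Delta}{10\lambda\ell\sum_{N\in\mathcal N}N^{1/(2\nu)-1}} .$$

Substitution gives $P\ge c_\nu\Lambda_\nu^-(n)\mathcal T$. For $\nu=1/2$, this uses that $\lambda\ell$ is a constant multiple of $\varepsilon^3L^{-2}J^{-3/2}$ and that the sum equals $J$. It remains to prove a lower bound of order $n+P$.

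**Case $P\ge n$.** For each $N\in\mathcal N$, take an independent family $\varphi^{(N)}_1,\dots,\varphi_N^{(N)}$ from D.1. Give it length $T_N=\lceil P/N\rceil\le2P/N$, failure probability $\eta=1/(2J)$, and its own variable $\zeta_N$. Denote its average by $F^{(N)}$. Reading subscripts modulo $N$, set

$$f_i=\frac n{n'}\sum_{N\in\mathcal N}\lambda\ell_N\,\varphi^{(N)}_{i}(\zeta_N/\ell_N)\quad(i\le n'),\qquad f_i=0\quad(i>n').$$

Every $N$ divides $n'$, so $f=\sum_N\lambda\ell_NF^{(N)}(\zeta_N/\ell_N)$. By Lemma 4(a), the initial gap is at most $5\lambda\sum_N\ell_NT_N\le\Delta$.

We next check (3). By Lemma 4(b) and $n/n'\le2$, the squared change in $\nabla f_i$ between two points at distance $h$ is at most

$$4C_\alpha^2\lambda^2\sum_{N\in\mathcal N}N\min\{(h/\ell_N)^2,(h/\ell_N)^{2\alpha}\}.$$

Put $z=h/\ell$. If $\nu\ne1/2$, the sum has one term, which is at most $z^{2\nu}$ because $\alpha\le\nu\le1$. If $\nu=1/2$, the sum runs over powers of two and is at most

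$$\sum_{N\ge z}\frac{z^2}N+\sum_{N<z}\sqrt{Nz}\le6z .$$

In both cases the squared change is at most $24C_\alpha^2\lambda^2z^{2\nu}\le L^2h^{2\nu}$.

Suppose the algorithm makes fewer than $P/25$ queries. Fix $N$ and regard the other families as part of the algorithm's randomness. A query to $f_i$ can be simulated by at most one query to family $N$, and $P/25\le NT_N/25$. By Lemma 5 and a union bound, with probability at least $1/2$ every $F^{(N)}$ has gradient norm at least $c_\alpha$ at the rescaled output. On this event,

$$\|\nabla f\|\ge\lambda c_\alpha\sqrt J=2\varepsilon .$$

**Case $P<n$.** Draw $i_*\in[n]$ and $\sigma\in\{-1,1\}$ uniformly and independently. On $\mathbb R$, put

$$f_i(x)=\frac{L|x|^{1+\nu}}{2(1+\nu)}+2n\varepsilon\sigma x\,\mathbf 1\{i=i_*\}.$$

The function $\operatorname{sign}(x)|x|^\nu$ is $\nu$-Hölder with constant at most 2, so (3) holds. The initial gap is at most $2\varepsilon(4\varepsilon/L)^{1/\nu}$, which is at most $\Delta$ by the assumption on $\mathcal T$. Moreover, $|f'(x)|\ge2\varepsilon$ whenever $\sigma x\ge0$.

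Run an algorithm making at most $n/4$ queries on the instance without the linear term. This run is independent of $(i_*,\sigma)$. With probability at least $\frac34\cdot\frac12$, it never queries $i_*$ and its output satisfies $\sigma x\ge0$. On that event it coincides with the true run, which therefore fails.

In both cases, fewer than $(n+P)/50$ queries lead to failure with probability at least $3/8$ on a random instance. The same then holds for some fixed instance. ∎
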